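# Tight Bounds on the Number of Independence Tests for Learning Chordal Graphs of Fixed Maximum Degree Δ ≥ 9

Claude

*Autonomous unpublished manuscript*

## Abstract

The chordal graph of a decomposable model can be recovered by testing conditional independences. We determine, up to constant factors, how many error-free tests this takes for $n$ variables, fixed maximum degree $\Delta\ge9$, and any fixed bound $q\ge\Delta-1$ on the size of the conditioning sets. The answer is $\Theta(n^{\lceil\Delta/2\rceil-1})$ for deterministic algorithms and $\Theta(n^{\lfloor\Delta/2\rfloor-1})$ in expectation for randomized ones, so randomness helps exactly when $\Delta$ is odd. If chordless cycles of length four are allowed, $\Omega(n^{\Delta-2})$ tests are needed. We also obtain tight bounds for all $q$ between $\Delta-1$ and $n^{1-\varepsilon}$ when $\Delta\ge60/\varepsilon$.

## 1 INTRODUCTION

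Many methods for learning graphical models work by asking whether two variables are independent given a set of others. Their cost depends on the number of these tests and on their *order*, the size of the conditioning set. Tests of high order are unreliable, so it is natural to bound the order and then count the tests.

Decomposable models, those represented exactly by chordal graphs, ought to be easier to learn than general Markov networks. De Campos and Huete (1997) used the completeness of their minimal separators to discard tests. They gave one algorithm for recovering a chordal graph and another for finding a minimal chordal I-map of an undirected graph, and they described the final version as making the fewest tests necessary. They proved no bound on that number.

Our objective is to determine how much chordality can save. We use the customary measure of sparsity, the maximum degree $\Delta$, and assume that tests are error-free. The best bounds known to us are $O(n^\Delta)$ for arbitrary graphs and, for fixed order, a lower bound with exponent $\lfloor\Delta/2\rfloor-3$ for chordal graphs (see Korhonen et al. 2024). We close this gap. With tests of order at most $q$, the number needed is

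$$\Theta\big((n/q)^{\lceil\Delta/2\rceil-1}\big)\ \text{ deterministically,}\qquad \Theta\big((n/q)^{\lfloor\Delta/2\rfloor}/n\big)\ \text{ with randomization.}$$

This holds for fixed $\Delta\ge9$ and fixed $q\ge\Delta-1$. It also holds for $\Delta-1\le q\le n^{1-\varepsilon}$ when $\Delta\ge60/\varepsilon$ is fixed. The algorithms of de Campos and Huete can take $\Omega(n^{\lfloor\Delta/2\rfloor+1})$ tests, so they are not optimal.

Section 2 fixes the model and reviews earlier results. Section 3 proves the lower bounds. Section 4 shows where a chordal graph of bounded degree must have small separators, and Section 5 turns this into matching algorithms. Section 6 lists the cases left open.

## 2 PRELIMINARIES

A learner knows a set $U$ of $n$ nodes and a bound $\Delta$ on the degrees of a hidden graph $G$ on $U$. The test $I(x,y|Z)$, for distinct $x,y\notin Z$, is true if $Z$ separates $x$ from $y$ in $G$. Tests are chosen adaptively and have order $|Z|\le q$. Our lower bounds remain valid, with the same proofs, if $x$ and $y$ are replaced by sets.

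Recovery requires $q\ge\Delta-1$, because no test of lower order detects the removal of an edge from a complete graph on $\Delta+1$ nodes. Throughout, $\Delta$ is fixed, $n$ is large, and

$$d=\lfloor\Delta/2\rfloor,\qquad r=\lceil\Delta/2\rceil-1.$$

### 2.1 CHORDAL GRAPHS

A graph is *chordal* if it has no chordless cycle of length at least four. A *clique* is a maximal complete set. A *minimal chordal I-map* of $G$ is an inclusion-minimal chordal supergraph of $G$ on $U$. We call a graph *$k$-connected* if no set of fewer than $k$ nodes separates two other nodes. We write $N(D)$ for the set of nodes outside $D$ with a neighbour in $D$.

We use three standard properties of chordal graphs.

(F1) A minimal set separating two nodes is complete (Dirac 1961). Each of its nodes has a neighbour in the components of both, so it has at most $\Delta-1$ nodes.

(F2) If $D$ is nonempty and connected and $N(D)$ is complete, then some node of $D$ is adjacent to all of $N(D)$.

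(F3) For any set of marked nodes, there is a clique whose removal leaves at most half of the marked nodes in each component (Gilbert et al. 1984).

To see F2, suppose that $v\in D$ is not adjacent to some $s\in N(D)$, and take a shortest path from $v$ to $s$ through $D$. By chordality, every neighbour of $v$ in $N(D)$ is adjacent to the whole path. So the node preceding $s$ has more neighbours in $N(D)$ than $v$ has.

### 2.2 EARLIER BOUNDS AND TOOLS

Korhonen et al. (2024) learn any graph with $n^{\kappa+2}$ tests of order at most $\kappa$, where $\kappa\le\Delta$ is its maximum pairwise connectivity. They also quote the classical bound $O(n^\Delta)$. For $N\ge q\ge d\ge3$, they prove a lower bound of $N^{d-3}$ tests on chordal graphs with $O(Nq)$ nodes and maximum degree $2d$. Their example is a randomly labelled power of a path, and our Theorem 2 is a sharper version of their argument.

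Our algorithms split the graph along complete separators, as Tarjan (1985) and de Campos and Huete (1997) do. Kannan et al. (2015) used balanced complete separators to reconstruct chordal graphs from distance queries. The difficulty here is to find the separators with few tests.

The deterministic lower bound uses the local lemma for permutations.

**Theorem 1 (Erdős and Spencer 1991, Lu and Székely 2007)** *Consider a uniformly random bijection between two finite sets, and a family of events, each prescribing its values at certain points. Suppose that each event shares a prescribed point or value with at most $t$ others and has probability at most $1/(3(t+1))$. Then with positive probability none of the events occurs.*

## 3 HIDING THE SEPARATORS OF A GRAPH

The *$d$-th power of a path* is obtained by ordering the nodes and joining those whose positions differ by at most $d$. It is chordal and has maximum degree at most $2d$. A *window* is a set of $d$ consecutive nodes. Every separating set includes a window, since otherwise each remaining node is adjacent to the next remaining one.

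On this graph all tests of order below $d$ are false. The algorithms of de Campos and Huete perform every one of them, which makes $\Omega(n^{d+1})$ tests. The next theorem gives a bound for all learners.

**Theorem 2** *Let $\Delta\ge4$ and $1\le q\le n$. A randomized learner that recovers every connected chordal graph of maximum degree at most $\Delta$ with probability at least $2/3$ makes $\Omega((n/q)^d/n)$ expected tests on some such graph.*

**Proof.** Suppose that it makes at most $T$ expected tests on each graph. Stopped after $6T$ tests, it still succeeds with probability at least $1/2$. Let $G$ be the $d$-th power of a uniformly ordered path, and fix the learner's coins so that it succeeds on $G$ with probability at least $1/2$.

Consider the run in which every answer is false. If this run outputs a graph with an edge, fix one such edge. Success on $G$ requires that a conditioning set of this run include a window, or that the fixed edge belong to $G$. Hence

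$$\frac12\le 6T\,n\,(q/n)^d+\frac{\Delta}{n-1}.\qquad\square$$

When $\Delta$ is odd, every node of the path has a spare unit of degree. We use it to attach linearly many nodes that belong to no minimal separator. A deterministic learner can be made to waste its effort on them.

**Theorem 3** *Let $\Delta\ge4$ and $1\le q\le n$. A deterministic learner that recovers every connected chordal graph of maximum degree at most $\Delta$ makes $\Omega((n/q)^r)$ tests on some such graph.*

**Proof.** Let $h=\lfloor n/(d+1)\rfloor$ if $\Delta$ is odd, and $h=2$ if it is even. Take the $d$-th power of a path on $p=n-h$ nodes and choose $h$ disjoint windows. In the even case choose the first and the last. Join one *extra* node to all of each chosen window. The graph is connected and chordal, its degrees are at most $\Delta$, and every separating set still includes a window of the path.

Suppose that the learner always stops within $T\le\eta(n/q)^r$ tests, where $\eta>0$ is small. Run it for up to $T$ tests, answering false every time. Take as extra nodes the $h$ nodes that occur in the most conditioning sets.

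Every other node occurs in at most $\min(T,Tq/h)$ conditioning sets. This is $O(\eta(n/q)^{d-1})$, because $r=d$ in the odd case and $r=d-1$ in the even case. Call a set of $d$ non-extra nodes *touched* if some conditioning set includes it. Each node belongs to at most $\lambda=O(\eta n^{d-1})$ touched sets.

Order the non-extra nodes at random. For each position of a window and each ordered touched set, consider the event that this set occupies this position. Its probability is $O(n^{-d})$. It shares a position with at most $2d\cdot d!\,p\lambda$ events, and a node with at most $d\cdot d!\,p\lambda$ events. The total is $O(\eta n^d)$.

If $\eta$ is small enough in terms of $\Delta$, Theorem 1 gives an ordering in which no window is touched. The resulting graph agrees with all the answers. So does the different graph obtained by exchanging two extra nodes, and the learner fails on one of them. □

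Without chordality the exponent nearly doubles. This also limits the second task considered by de Campos and Huete.

**Theorem 4** *Let $\Delta\ge4$ and $1\le q\le n$, and let $\Delta-1$ divide $n$. Consider graphs of maximum degree at most $\Delta$ with no chordless cycle longer than four. Recovering the graph, or any minimal chordal I-map of it, with probability at least $2/3$ takes $\Omega((n/q)^{\Delta-1}/n)$ expected tests in the worst case.*

**Proof.** Arrange the nodes in a row of complete layers of size $\Delta-1$, and join consecutive layers by perfect matchings. A cycle that visits three consecutive layers has a chord in the middle one. So a chordless cycle of length at least four lies in two layers and has exactly four nodes.

A separating set must include an end of every edge of one of the matchings. It therefore includes one of $O(n)$ specific sets of size $\Delta-1$.

Each edge added by a minimal chordal I-map has both ends in a minimal separator of $G$ (Parra and Scheffler 1997). Shortest paths between these ends through the two separated components form a chordless cycle. Hence every edge of a correct output joins nodes at distance at most two in $G$.

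Label the graph at random. The argument of Theorem 2 now gives

$$\frac12\le O\big(Tn(q/n)^{\Delta-1}\big)+\frac{\Delta^2}{n-1}.\qquad\square$$

## 4 LOCATING SEPARATORS IN CHORDAL GRAPHS

In this section $H$ is a connected chordal graph with $m$ nodes and maximum degree at most $\Delta$, where $\Delta\ge8$. Put

$$\beta=\left\lfloor\frac{(\Delta+1)^2}4\right\rfloor,\qquad M=(2\Delta)^\Delta,\qquad \delta=\frac1{16\Delta^2\beta M},\qquad m_0=\frac{2\Delta}{\delta}.$$

At most $b(\Delta+1-b)\le\beta$ edges leave a complete set of $b$ nodes. In particular, its removal leaves at most $\beta$ components. We shall see that two large, well-connected components use up nearly all of these edges.

Mark some nodes, and let the *weight* $w(D)$ be the number of marked nodes in $D$. A *side* is a nonempty connected set $D$ such that $N(D)$ is complete.

The *sweep* of a side $D_0$ is defined as follows. Given $D_i$, use F2 to choose $v_i\in D_i$ adjacent to all of $N(D_i)$, and let $D_{i+1}$ be a heaviest component of $D_i\setminus\{v_i\}$. Then

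$$v_i\in N(D_{i+1})\subseteq N(D_i)\cup\{v_i\},$$

so $D_{i+1}$ is again a side. There are at most $\Delta$ components to choose from. Thus $w(D_{i+1})\ge w(D_i)/(2\Delta)$ whenever $w(D_i)\ge2$.

**Proposition 1** *Let $1\le c\le\Delta$ and $\tau\ge1$, and let $D$ be a side with $w(D)\ge M\tau$. Suppose that every side $D'\subseteq D$ of weight at least $\tau$ has $|N(D')|\ge c$. Then some node of $N(D)$ has at least $c$ neighbours in $D$. Moreover, the number of edges between $D$ and $N(D)$ is at least*

$$|N(D)|+\frac{c(c-1)}2\ \ge\ \frac{c(c+1)}2.$$

**Proof.** Sweep $D_0=D$. For $i<c$ we have $w(D_i)\ge\tau$, and so $|N(D_i)|\ge c$. At most $i$ nodes of $N(D_i)$ lie outside $N(D)$. Hence $v_i$ has at least $c-i$ neighbours in $N(D)$, while $v_0$ has $|N(D)|$. Summing gives the number of edges.

The sets $N(D_i)\cap N(D)$ are nested, and the one with $i=c-1$ is nonempty. Any of its nodes is adjacent to $v_0,\dots,v_{c-1}$. □

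**Proposition 2** *Let $m\ge m_0$ and let $H$ be $k$-connected, with $1\le k\le\Delta$. Then every clique $C$ has at most $\Delta+1-k$ nodes. Moreover, for every $y\notin C$ there is $x\in C$ such that $C\setminus\{x\}$ separates $x$ from $y$.*

**Proof.** By F2 and the maximality of $C$, each component $D$ of $H-C$ has $N(D)\ne C$. This proves the second assertion.

Mark all nodes and take a component $D$ with at least $M$ nodes. The neighbourhood of any side within $D$ separates it from $C\setminus N(D)$, and so has at least $k$ nodes. By Proposition 1, some node of $C$ has degree at least $|C|-1+k$. □

The next two results use a common construction. Suppose that $W\ge m_0$ nodes are marked. Remove a clique given by F3, and let $D_0$ be a heaviest remaining component. Then

$$W/(2\beta)\le w(D_0)\le W/2.$$

Sweep $D_0$, and put $C_i=N(D_i)\cup\{v_i\}$. This set is complete. Call step $i$ *central* if $w(D_i)\ge W/(4\beta)$.

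The nodes outside $D_i\cup N(D_i)$ weigh at least $W/2-\Delta\ge W/4$. So $H-C_i$ has a component $B_i$, disjoint from $D_i$, of weight at least $W/(4\beta)$. At a central step, therefore, $D_{i+1}$ and $B_i$ are different components of $H-C_i$, and

$$w(D_{i+1}),\ w(B_i)\ \ge\ \frac{W}{8\Delta\beta}\ \ge\ M\delta W\ \ge\ M.\tag{1}$$

The first consequence is that a learner can find a separator by guessing only $r$ nodes.

**Proposition 3** *Let $Y$ be any set of $m_0$ nodes of $H$. Then two nodes of $Y$ are separated by a set that consists of at most $r$ arbitrary nodes and at most one further node of $Y$.*

**Proof.** Mark $Y$ and put $c=r+1$. As $\Delta\le2c$, we have $\beta\le c(c+1)$. We may assume that no set of fewer than $c$ nodes separates two marked nodes.

Consider a central step $i$. If a side within $D_{i+1}$ contains a marked node, its neighbourhood separates that node from a marked node of $B_i$. The same holds with the two components exchanged. By (1), Proposition 1 applies to both with $\tau=1$.

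Together they receive at least $c(c+1)$ edges from $C_i$, and this is the most that can leave $C_i$. It follows that $|N(D_{i+1})|=c$ and that $H-C_i$ has no third component. In particular, $D_{i+1}=D_i\setminus\{v_i\}$.

The sweep thus loses no weight until it reaches a marked node $v_i$, and that step is central. The set $N(D_{i+1})$ consists of $v_i\in Y$ and $r$ other nodes. It separates a marked node of $D_{i+1}$ from one of $B_i$. □

Call a complete set *balanced* if its removal leaves two components with at least $\delta m$ nodes each, and possibly others.

**Proposition 4** *Let $m\ge m_0$ and let $H$ be $k$-connected. Suppose that $1\le k,c\le\Delta$ and*

$$c(c+1)+k(k+1)/2>\beta.$$

*Then $H$ has a balanced set of fewer than $c$ nodes, or it has at least $\delta m$ balanced sets of at most $d$ nodes.*

**Proof.** Mark all nodes, and assume that every balanced set has at least $c$ nodes. Consider a central step $i$. Any side of at least $\delta m$ nodes within $D_{i+1}$ or $B_i$ has a balanced neighbourhood. By (1) and Proposition 1 with $\tau=\delta m$, these two components receive at least $c(c+1)$ edges from $C_i$.

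A third component with at least $M$ nodes would receive at least $k(k+1)/2$ more, by $k$-connectivity and Proposition 1 with $\tau=1$. This would exceed $\beta$. So all other components have fewer than $M$ nodes, and $|D_{i+1}|\ge|D_i|-\Delta M$. The number $\ell$ of central steps therefore satisfies $\ell\ge m/(4\Delta\beta M)$.

The sets $N(D_1),\dots,N(D_\ell)$ are balanced. They are distinct, because $v_i$ belongs to $N(D_{i+1})$ and to no earlier one. Count the edges from each $v_i$ to $N(D_i)$. They are distinct and lie within $N(D_0)\cup\{v_0,\dots,v_\ell\}$, so

$$\sum_{i=1}^{\ell}|N(D_i)|\le\frac{\Delta(\ell+1+\Delta)}2\le\ell\left(d+\tfrac12\right)+\Delta^2.$$

Hence the number of these sets with at most $d$ nodes is at least

$$\frac{\ell/2-\Delta^2}{d+1}\ge2\delta m-\Delta\ge\delta m.\qquad\square$$

## 5 RECOVERING CHORDAL GRAPHS WITH FEW TESTS

Now let $G$ be chordal. Our algorithms maintain a list of connected node sets, called *pieces*. The initial pieces are the components of $G$, found with $O(n^2)$ tests of order zero.

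Given a true test $I(x,y|Z)$ within a piece $P$, we *split* $P$ as follows. We try deleting each node of $Z$ in turn, obtaining a minimal set $S$ that separates $x$ from $y$. We then sort the nodes of $P\setminus S$ into components $D_1,\dots,D_t$ by testing them against one representative of each. Finally, we replace $P$ by the pieces $D_j\cup S$. By F1, $S$ is complete and $t\le\Delta^2$, so a split takes $O(n)$ tests.

Splitting has the following properties.

1. Every edge of $G$ remains within some piece.
2. Within a piece, separation in the induced graph is the same as separation in $G$, because a path that leaves $D_j\cup S$ can be shortened through $S$. In particular, $k$-connectivity is inherited.
3. A nonadjacent pair lies in at most one current piece. Each split permanently parts a pair at distance two, so there are $O(n)$ splits. Hence only $O(n)$ pieces are ever created, and the current pieces have total size $O(n)$.

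A piece is *large* if it has at least $m_0$ nodes, and *small* otherwise. By F1, a small piece can be *solved* by making all $O(1)$ tests of order at most $\Delta-1$ within it.

The procedure *Refine*$(k)$, for $2\le k\le\Delta$, takes each initial piece and each subset of fewer than $k$ nodes, and finds the components left by removing that subset. This takes $O(n^k)$ tests and determines all statements of order below $k$ within the pieces. The procedure then splits until every piece is $k$-connected.

### 5.1 TESTS OF FIXED ORDER

The deterministic algorithm appears in Figure 1. It pays for one expensive search in each refined piece. After that, every separator leads cheaply to another.

```
1  Refine(r).
2  For each large piece P left by step 1:
     fix a set Y of m0 nodes of P;
     for x, y in Y, test I(x,y|Z) for all Z in P made of
       at most r nodes and at most one further node of Y;
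     split P at the first true test.
3  While there is a large piece P:
     let S be r nodes of the separator that created P;
     for each X in P \ S with |X| <= 3:
       choose one y in P \ (S ∪ X);
       test I(x,y|(S ∪ X) \ {x}) for every x in S ∪ X;
     split P at the first true test.
4  Solve the small pieces.
```

Figure 1: Deterministic Recovery of a Chordal Graph

**Theorem 5** *For fixed $\Delta\ge9$, the algorithm in Figure 1 recovers every chordal graph of maximum degree at most $\Delta$ with $O(n^r)$ tests of order at most $\Delta-1$.*

**Proof.** Step 1 takes $O(n^r)$ tests. Step 2 succeeds in every large piece by Proposition 3, at a total cost of $O(\sum|P|^r)=O(n^r)$.

In step 3 the pieces are $r$-connected. The separator that created $P$ therefore has at least $r$ nodes, and it is complete. Let $C$ be a clique of $P$ that includes $S$. Proposition 2 gives

$$|C\setminus S|\le\Delta+1-2r\le3,$$

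and it shows that the choice $X=C\setminus S$ produces a true test. So each split is found with $O(n^3)$ tests, and step 3 takes $O(n^4)$ in all. This is $O(n^r)$ because $r\ge4$.

The searches have order at most $r+2\le\Delta-1$. Step 4 finds all the edges, by properties 1 and 2. □

The randomized algorithm, in Figure 2, samples conditioning sets.

```
1  Refine(d-1).
2  While there is a large piece P, with m nodes:
     let s = min(q, floor(δm/2));
     draw a uniformly random set Z of s nodes of P;
     draw uniformly random distinct x, y from P \ Z;
     if I(x,y|Z):
       split P, and keep splitting each resulting piece P'
       as long as Z ∩ P' separates two of its nodes.
3  Solve the small pieces.
```

Figure 2: Randomized Recovery of a Chordal Graph

**Theorem 6** *For fixed $\Delta\ge8$ and $q=\Delta-1$, the algorithm in Figure 2 recovers every chordal graph of maximum degree at most $\Delta$. It never errs, and it makes $O(n^{d-1})$ expected tests.*

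**Proof.** Correctness follows from properties 1 and 2. Step 1 takes $O(n^{d-1})$ tests. Checking whether $Z\cap P'$ separates two nodes takes at most $n^2$ tests for each piece created. The total for these checks is $O(n^3)$, which is $O(n^{d-1})$ because $d\ge4$.

It remains to count the iterations of step 2. Call an iteration *good* if $Z$ includes a balanced set of $P$ and the test is true. Suppose that $Z$ includes a balanced set, and let $A$ and $B$ be two of its components with at least $\delta m$ nodes. Both $A\setminus Z$ and $B\setminus Z$ have at least $\delta m/2$ nodes, so the test is true with probability at least $\delta^2/4$.

Proposition 4 applies with $k=d-1$ and $c=d$, since $d(d+1)+d(d-1)/2>(d+1)^2\ge\beta$ for $d\ge4$. So there is a balanced set of fewer than $d$ nodes, or there are at least $\delta m$ balanced sets of exactly $d$ nodes. In either case an iteration is good with probability $\Omega(m^{1-d})$.

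Let $\nu(P)$ be the number of nonadjacent pairs in $P$, and put

$$\Phi=\sum_P\nu(P)^{(d-1)/2}.$$

We have $\Phi\le n^{d-1}$, and splits never increase it. After a good iteration, no resulting piece meets both $A\setminus Z$ and $B\setminus Z$. At least $(\delta m/2)^2$ nonadjacent pairs are lost, so $\Phi$ drops by at least $(\delta m/2)^{d-1}$.

Each iteration therefore lowers $\Phi$ by $\Omega(1)$ in conditional expectation. The expected number of iterations is $O(n^{d-1})$. □

Together with Theorems 2 and 3, these results give the tight bounds for fixed $\Delta\ge9$ and fixed $q\ge\Delta-1$.

### 5.2 TESTS OF GROWING ORDER

For larger degrees, the lower bounds also have the right dependence on $q$.

**Theorem 7** *Fix $0<\varepsilon<1$ and $\Delta\ge60/\varepsilon$, and let $\Delta-1\le q\le n^{1-\varepsilon}$. Every chordal graph of maximum degree at most $\Delta$ can be recovered deterministically with $O((n/q)^r)$ tests of order at most $q$. It can also be recovered without error with $O((n/q)^d/n)$ such tests in expectation.*

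**Proof.** Put $c=\lceil(\Delta+1)/\sqrt6\,\rceil$. The hypothesis on $\Delta$ gives

$$\tfrac32c(c+1)>\beta,\qquad 2c\le\Delta\le3c-2,\qquad d-c+1\ge4/\varepsilon.$$

Let $E=n^3(n/q)^{c-1}$. Since $n\le(n/q)^{1/\varepsilon}$, we have $E\le(n/q)^d/n\le(n/q)^r$. So both algorithms can afford $O(E)$ tests.

*Searching by groups.* Partition a piece of $m$ nodes into $O(1+m/q)$ groups of at most $\max(1,\lfloor q/\Delta\rfloor)$ nodes. Given $x$, $y$, $S$ and $j$ with $|S|+j\le\Delta-1$, test $I(x,y|(S\cup V)\setminus\{x,y\})$ for every union $V$ of at most $j$ groups. This makes $O((1+m/q)^j)$ tests of order at most $q$. One of them is true whenever $x$ and $y$ have a separator with at most $j$ nodes outside $S$.

*Refinement.* In both algorithms, replace step 1 by the following. In each piece, search all pairs with $S=\emptyset$ and $j=c-1$. Split at any true test and repeat on the new pieces. This takes $O(E)$ tests and leaves only $c$-connected pieces.

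*The deterministic algorithm.* Perform step 2 of Figure 1 by groups, with $j=r$ and with $S$ consisting of at most one node of $Y$. Over all pieces this takes $O((n/q)^r+n)$ tests.

In step 3, let $S$ consist of $c$ nodes of the known separator. By Proposition 2, a clique that includes $S$ has at most $\Delta+1-2c\le c-1$ other nodes. A search over all pairs with $j=c-1$ therefore succeeds. The total cost is $O(E)$.

*The randomized algorithm.* Keep steps 2 and 3 of Figure 2. A $c$-connected piece has no balanced set of fewer than $c$ nodes. So Proposition 4, with $k=c$, gives at least $\delta m$ balanced sets of at most $d$ nodes. They are complete and the degrees are bounded, so $\Omega(m)$ of them are pairwise disjoint.

Let $K$ be the number of these disjoint sets included in $Z$. Its mean is $\mu=\Omega(s^dm^{1-d})$. The inclusions are pairwise negatively correlated, so $\mathbb E[K^2]\le\mu+\mu^2$ and $\Pr(K>0)\ge\mu/(1+\mu)$.

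If $s<q$ or $s^d\ge m^{d-1}$, an iteration is thus good with constant probability. There are $O(n)$ such iterations in expectation, because every good one causes a split. Any other iteration is good with probability $\Omega(q^dm^{1-d})$, and so lowers $\Phi$ by $\Omega(q^d)$ in expectation. There are $O(n^{d-1}/q^d)$ of these in expectation. □

## 6 CONCLUDING REMARKS

We have determined how many tests of fixed order are needed to learn a chordal graph of fixed maximum degree $\Delta\ge9$. Chordality halves the exponent, up to an additive constant, and this saving disappears as soon as chordless cycles of length four are admitted. The algorithms of de Campos and Huete exceed the optimum by a factor of order at least $n^2$ if randomization is allowed or $\Delta$ is even, and at least $n$ otherwise.

Our results assume error-free tests and a model isomorphic to the graph. The constants in the upper bounds grow rapidly with $\Delta$, and we have made no attempt to reduce them. We have not settled the deterministic problem for $\Delta\le8$ or the randomized problem for $\Delta\le7$. The exact dependence on $q$ outside the range of Theorem 7 also remains open.
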